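# Exact Cooperative Cuts with Few Edge Classes on Planar Images in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative cuts counter the shrinking bias of graph-cut segmentation by granting a concave discount to classes of similar edges. The resulting energy is not submodular in the pixel labels, and is usually minimized approximately. We show that it can be minimized exactly in quasi-polynomial time if the pixel graph is planar, such as the 4-neighbor grid, and the number of classes is at most polylogarithmic. The unary potentials and nonnegative edge weights are arbitrary. For $n$ pixels and $\ell$ classes, $n^{O(\ell^2\log^3 n)}$ standard minimum cuts produce a list that contains a global optimum for every choice of nondecreasing concave discounts.

The main step is a bound on parametric cuts. If the weights and unary potentials of an attractive planar energy depend affinely on $\ell$ parameters, then $n^{O(\ell\log^3 n)}$ labelings contain a minimizer for every parameter value. Without planarity, one parameter can require exponentially many. The proof also shows that standard graph-cut segmentation on planar pixel graphs is in NC, with weights given in binary.

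## 1 Introduction

Minimum cuts solve binary image segmentation exactly when the energy is a sum of unary and attractive pairwise terms [1, 2]. Such energies charge for every boundary edge, and therefore tend to remove thin parts of an object. Jegelka and Bilmes [3] addressed this by sorting the edges into a few classes and applying a concave function to the cut weight of each class. A long boundary is then cheap if it is homogeneous. In exchange, they gave up exact inference.

General cooperative cuts are indeed hard: with a value oracle, no polynomial-time algorithm achieves a factor $o(\sqrt{n/\log n})$ [4]. But the segmentation model is special. It lives on a grid and uses about ten classes. Kohli, Osokin and Jegelka [5] minimize it exactly when each discount has few linear pieces, by trying all combinations of slopes. For smooth discounts and a fixed number of classes, approximation schemes are known [6]. How hard is it to find the true optimum?

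A concave function of a few linear costs is minimized by a solution that is optimal for some weighted sum of those costs [7, 8]. We should therefore count the cuts that become optimal as the class weights vary. In general graphs there can be exponentially many, even for one parameter [9, 10]. If the graph is planar *together with its terminals*, then cuts are paths or cycles in the dual, and the one-parameter bounds for shortest paths, $n^{\Theta(\log n)}$, apply [11, 12]. Image segmentation falls between these cases. The pixel grid is planar, but both terminals are connected to every pixel, and the optimal boundary may consist of many nested curves. Separator arguments give a bound exponential in $\sqrt n$, and we know of no better earlier bound.

In this paper, we prove that the count is quasi-polynomial for every planar pixel graph, with arbitrary unary potentials. This gives an exact algorithm that uses standard minimum cuts as its subroutine. Planarity is a real restriction: the result covers the 4-neighbor grid, but not the 8-neighbor grid used in the experiments of [3].

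After stating the results, we introduce *sheets*, which are regions that may overlap themselves. We use them to determine a minimum cut in few rounds of comparisons, and then derive the optimization algorithm.

### 1.1 Preliminaries, notation and definitions

The *pixel graph* $G$ has a node set $V$ of size $n\ge2$. Two terminals $s,t$ may be connected to all pixels; planarity always refers to $G$ without them. Edges have nonnegative rational weights and may be directed. For $X\subseteq V$, let $\delta(X)$ be the set of edges leaving $X\cup\{s\}$.

Let $S_1,\dots,S_\ell$ be edge classes, which may overlap, with $\ell\ge1$. We write $a_i(X)$ for the weight of $\delta(X)\cap S_i$, and $a_0(X)$ for the cost of the cut edges that receive no discount, including the terminal edges. The cooperative energy of [3] is

$$E_c(X)=a_0(X)+\gamma\sum_{i=1}^{\ell} f_i(a_i(X)),\qquad \gamma\ge0. \tag{1}$$

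We assume that each $f_i$ is nondecreasing and concave. The thresholded costs of [3] equal $y$ up to a threshold $\theta$, and $\theta+g(y-\theta)$ beyond it. They qualify if $g$ is nondecreasing and concave with $0\le g(y)\le y$. For the square root and $\theta>0$, we thus use $g(y)=\min\{y,\sqrt y\}$, which changes nothing for integer weights and thresholds.

A *pairwise energy* has the form

$$E(X)=\sum_{uv:\;|\{u,v\}\cap X|=1} w_{uv}\;-\;\sum_{v\in X}b_v, \tag{2}$$

with *weights* $w_{uv}\ge0$ on the edges of $G$ and *fields* $b_v$ of either sign. Up to a constant, every additive cut cost has this form. For directed edges, this follows from $2x(1-y)=|x-y|+x-y$ on $\{0,1\}^2$. The minimizers of (2) are closed under union, and one maximum flow computation finds the largest of them.

### 1.2 Main results

**Theorem 1 (Exact cooperative segmentation).** *Let $G$ be planar. One can compute a list of $n^{O(\ell\log^3 n)}$ segmentations that contains a global minimizer of $\Phi(a_0(X),\dots,a_\ell(X))$ for every concave, coordinatewise nondecreasing $\Phi$. The running time is $n^{O(\ell^2\log^3 n)}$ times a polynomial in the input length.*

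The list does not depend on $\gamma$, the thresholds or the discounts. Suppose $\ell$ is polylogarithmic and two values of (1) can be compared in polynomial time. Then minimizing (1) on planar pixel graphs is not NP-hard, unless all of NP can be solved in quasi-polynomial time.

**Theorem 2 (Parametric planar cuts).** *Let $G$ be planar, and let all weights and fields in (2) be affine functions of $\lambda\in\mathbb R^\ell$. As $\lambda$ ranges over the points where the weights are nonnegative, the largest minimizer takes at most $n^{O(\ell\log^3 n)}$ different values.*

## 2 Regions that may overlap themselves

We first work on a rectangular grid $R$ of $N$ pixels, and treat general planar graphs in Section 3.4. Each pixel $v$ has a field $b_v$ and four *sides* with nonnegative weights. Adjacent pixels give the same weight to their common side. Labels are $+$ and $-$, and the exterior of $R$ has label $-$. The energy of a labeling is the weight of the sides between different labels, minus the total field of the $+$ pixels.

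We will look for regions whose field outweighs their boundary. Dynamic programming can assemble regions from horizontal segments, but it cannot prevent distant branches from overlapping. We therefore allow overlaps, and show that the resulting objects still certify optimal labels.

### 2.1 Sheets

A *segment* is a nonempty set of consecutive pixels in one row.

**Definition 1 (Sheet).** *A sheet is a finite simple graph whose nodes, called bars, are copies of segments. Its edges are called links. Linked bars must lie in consecutive rows and share a column. The bars linked to a given bar from above must have pairwise disjoint columns, and likewise from below.*

The *cells* of a sheet are the copies of pixels in its bars. They inherit fields and side weights. Two cells are *neighbors* if they are consecutive in a bar, or lie in the same column of linked bars. A cell has at most one neighbor across each side.

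The *rank* of a sheet is the dimension over $\mathbb F_2$ of the cycle space of its graph of bars. A *tree* is a connected sheet of rank zero. The grid $R$ is a tree whose bars are its rows. Every set $Z$ of cells of a sheet is again a sheet: its bars are its maximal horizontal runs, linked whenever they contain neighboring cells.

Let $\partial Z$ consist of the sides of cells of $Z$ across which there is no neighbor in $Z$. For a sign $\varepsilon$, define

$$F^\varepsilon(Z)=w(\partial Z)-\varepsilon\, b(Z).$$

This is the cost of giving $Z$ the label $\varepsilon$ against a background of the opposite label. It is additive over connected components. On subsets of $R$, the function $F^+$ is the energy. We call $Z$ *bad* if $F^+(Z)<0$ or $F^-(Z)<0$.

A sheet $H$ *lies over* a sheet $D$ if its bars can be mapped to bars of $D$ that contain their segments, with links mapped to links. We always fix such a map. It induces a map of cells that preserves neighbors. Every sheet lies over $R$, and its *image* is the set of pixels it covers. A sheet *avoids* a set of pixels if its image does.

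### 2.2 Holes

Fix a sheet $H$. A *border cell* is one that lacks a neighbor across some side. A *hole* of $Z\subseteq H$ is a component of $H\setminus Z$ that contains no border cell. The set $Z$ is *solid* if it has no holes. Its *hull* $\overline Z$ is the union of $Z$ and its holes.

The hull is the smallest solid superset. It is connected if $Z$ is, because every hole is adjacent to $Z$. Components of a solid set are solid: from any other component, walk upward until reaching a border cell or leaving the set.

**Lemma 1.** *Let $Z\subseteq H$ be nonempty, and let $O=\overline Z\setminus Z$.*

*(a) $F^\varepsilon(Z)=F^\varepsilon(\overline Z)+F^{-\varepsilon}(O)$, and $\overline O\subsetneq\overline Z$.*

*(b) If $Z$ is bad, then $\overline Z$ contains a bad, connected, solid set.*

*(c) If $Z$ is solid, then its rank is at most the rank of $H$.*

*Proof.* (a) Every side in $\partial O$ faces $Z$. Hence $w(\partial Z)=w(\partial\overline Z)+w(\partial O)$, while $b(Z)=b(\overline Z)-b(O)$. A topmost cell of $\overline Z$ is a border cell or has a neighbor outside $\overline Z$. It therefore belongs neither to $O$ nor to a hole of $O$.

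(b) By (a), $\overline Z$ or $O$ is bad. In the first case, take a bad component. In the second, apply induction on the size of the hull.

(c) Mapping each link of $Z$ to the corresponding link of $H$ gives a linear map between the cycle spaces. We show that it is injective. Suppose $\Gamma\ne\emptyset$ is in its kernel. Then every run of $Z$ has even degree in $\Gamma$, and an even number of links of $\Gamma$ lie over each link of $H$. Place each link of $\Gamma$ at a column shared by its two runs.

For a cell $v\notin Z$ in bar $B$, let $\pi(v)$ be the parity of the number of links of $\Gamma$ that leave $B$ upward to the left of $v$. Counting downward links gives the same parity, because each run lies entirely on one side of $v$ and has even degree. A linked bar that does not contain the column of $v$ contributes an even number.

It follows that $\pi$ agrees on vertical neighbors outside $Z$, and vanishes at cells that lack an upper or lower neighbor. It also agrees on horizontal neighbors outside $Z$, and vanishes at either end of a bar. Since $Z$ is solid, $\pi$ vanishes on all of $H\setminus Z$.

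Now take a link $BB'$ of $H$ that is used by $\Gamma$, and the two leftmost links of $\Gamma$ over it. They differ in their upper or their lower run. Thus $B$ or $B'$ has a cell outside $Z$ strictly between their columns. At this cell $\pi=1$, a contradiction. □

### 2.3 From sheets back to labelings

**Lemma 2.** *Let $H$ lie over $D$, and let $L_j$ be the set of cells of $D$ that are covered at least $j$ times. Then $F^\varepsilon(H)\ge\sum_{j\ge1}F^\varepsilon(L_j)$.*

*Proof.* Let $m(v)$ count the cells over $v$. The field terms on both sides are equal. Fix a side of a cell $v$ of $D$, and let $v'$ be the neighbor across it, with $m(v')=0$ if there is none. Distinct cells over $v$ cannot share a neighbor across this side. So at least $\max\{m(v)-m(v'),0\}$ copies of the side belong to $\partial H$. This is exactly the number of sets $\partial L_j$ that contain it. □

**Lemma 3.** *Suppose the energy on $R$ has a unique minimizer. Let $H$ be a sheet, and let $Z$ consist of its cells over pixels with optimal label $\varepsilon$. If $Z\ne H$, then $F^\varepsilon(Z)<F^\varepsilon(H)$.*

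*Proof.* Apply Lemma 2 to $U=H\setminus Z$, lying over $R$. Let $c(L)$ be the weight of the sides of pixels in $L$ that face label $\varepsilon$ in the optimum. The sides between $U$ and $Z$ have total weight at most $\sum_j c(L_j)$. Therefore

$$F^\varepsilon(H)-F^\varepsilon(Z)\;\ge\;\sum_j\big(F^\varepsilon(L_j)-2c(L_j)\big).$$

The $j$th term is the change in energy when $L_j$ is switched to $\varepsilon$ in the optimum. It is positive whenever $L_j\neq\emptyset$, and $L_1\ne\emptyset$. □

### 2.4 Searching in few rounds

Let the weights and fields be affine in $\lambda$, and fix a finite set $\Lambda\subset\mathbb R^\ell$ on which the weights are nonnegative. We process all points of $\Lambda$ together, starting with one *batch*. In a *round*, we choose $N^{O(1)}$ affine functions for each batch, and split the batch by their signs. All other computation is free, but its outcome must be the same throughout a batch.

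A collection of $q$ affine functions has at most $(2q+1)^\ell$ sign patterns. So one round multiplies the number of batches by at most $N^{O(\ell)}$. One round suffices to select a minimum from each of polynomially many lists of polynomial length.

Call a sheet *admissible* if it is connected, has at most $N$ cells, and has rank at most one.

**Lemma 4.** *Fix a sign $\varepsilon$, a number $m\le N$, and a sheet $D$ with at most $N$ cells. In $O(\log N)$ rounds, we can minimize $F^\varepsilon$ over the admissible sheets with $m$ cells that lie over $D$. We may also require any of the following:*

1. *the sheet is a tree;*
2. *it avoids a given set of pixels;*
3. *it covers a given pixel exactly once;*
4. *it has a root bar that is a copy of a given segment, and deleting the root leaves only trees with at most $k$ cells each.*

*Proof.* The value $F^\varepsilon(H)$ is the sum of $F^\varepsilon$ over the bars, minus twice the weight of the common sides along each link. We generate the sheets by a grammar whose rules carry these terms.

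The *type* of a bar consists of its segment and its bar in $D$. A *slot* consists of a type, a direction (up or down), and a nonempty interval $J$ of the bar's columns. We start with a root bar and its two full slots. A slot may be closed, split into two intervals, or filled by a new bar whose common columns with the old bar are exactly $J$. Filling is allowed if the corresponding bars of $D$ are linked in that direction. The new bar opens a full slot on its far side. On its near side it opens up to two slots, left and right of $J$.

Two intervals that meet a third in disjoint nonempty sets are disjoint. Hence these rules generate exactly the trees over $D$, using $O(m)$ rule applications.

For rank one, enumerate the types of the two ends of one extra link. Two special rules close the corresponding slots, and each must be used exactly once. Counters in the nonterminals record the number of cells, the uses of the special rules, and the coverage of the given pixel. For requirement 4, any cycle must pass through the root. We let the extra link start there, and bound the size of each subtree attached to the root. The grammar has size $N^{O(1)}$, with at most three children per rule.

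We evaluate it by standard depth reduction [13]. For each nonterminal and each $r$, store the cheapest complete derivation with exactly $r$ rule applications. Also store the cheapest such *partial* derivation for each choice of one unexpanded nonterminal. Suppose these are known for $r\le h$, and let $h<r\le2h$.

A complete derivation contains a rule whose subtree has more than $h$ rules, while the subtree of each child has at most $h$. The part above this rule is a partial derivation with fewer than $h$ rules. So one round finds all the new complete derivations.

In a partial derivation, take the last rule on the path to the unexpanded nonterminal whose subtree has more than $h$ rules. The parts above and below it along the path are known partial derivations. Its other children are complete derivations, now also known. A second round therefore finishes the doubling. □

## 3 Finding a planar cut in few rounds

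**Proposition 1.** *Suppose the energy on $R$ has a unique minimizer for every $\lambda\in\Lambda$. Then the optimal label of a given border pixel can be determined in $O(\log^3N)$ rounds.*

The procedure works in phases. Each phase finds regions of known label that meet all bad admissible sheets, makes them rigid, and extends each as far as it can grow alone. Afterwards, every bad solid set involves at least two of these regions, so their number halves in the next phase.

### 3.1 Freezing

To *break ties*, add $(N+1)\eta$ to every side weight and $\eta$ to every field. Since $\Lambda$ is finite, we can take the constant $\eta>0$ so small that every new minimizer is an old one. Two new minimizers then receive equal perturbations. Their numbers of $+$ pixels are thus congruent modulo $N+1$, and hence equal. As minimizers are closed under union, the new minimizer is unique. Breaking ties does not decrease $F^\pm$ on any sheet with at most $N$ cells.

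A *certified set* is a connected set of pixels that all have the same, known optimal label. Given a family of certified sets, take the components of the union of the $+$ sets, and of the union of the $-$ sets.

The hulls of two such components $K,K'$ are nested or disjoint. Indeed, each component lies inside the hull of the other or avoids it. If both avoid, then $\overline K$ is connected and disjoint from $K'$, and so lies in a component of $R\setminus K'$ that is not a hole.

We call the maximal hulls *clusters*. A cluster $C$ inherits a label $\varepsilon_C$ from its component. Every pixel of $C$ with a side in $\partial C$ has this optimal label. We will not need the labels inside the holes.

To *freeze* the family, proceed as follows.

1. Replace the field of each pixel in a cluster $C$ by $\varepsilon_C$ times the weight of its sides in $\partial C$. The new fields $\hat b$ satisfy $\hat b(C)=\varepsilon_Cw(\partial C)$.
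2. Give every side between two pixels of the same cluster a constant weight that exceeds $N\max_v|\hat b_v|$ throughout the batch.
3. Break ties.

All weights and fields remain affine in $\lambda$ on each batch.

**Lemma 5.** *(a) Freezing preserves the optimal labels outside the clusters.*

*(b) Let a sheet with at most $N$ cells be bad after freezing. Then its image contains each cluster that it meets. If it avoids all clusters, it was bad before freezing.*

*Proof.* (a) Consider any minimizer after step 2. It is constant on each cluster, since cutting a heavy side gives positive energy, and the all-$-$ labeling has energy zero. Switching a cluster $C$ to $\varepsilon_C$ changes the energy by at most $w(\partial C)-\varepsilon_C\hat b(C)=0$. So we may assume that every cluster has its own label.

On such labelings, the new energy differs by a constant from the old energy of the labeling that uses the old optimum inside the clusters. Uniqueness of the old optimum proves the claim.

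(b) A bad sheet has no heavy side in its boundary, and clusters are connected. This gives the first statement. Steps 1 and 2 do not affect a sheet that avoids all clusters, and step 3 cannot make it bad. □

### 3.2 Meeting every bad sheet

**Lemma 6.** *Suppose the minimizer is unique. In $O(\log^2N)$ rounds, we can find certified sets such that*

*(a) every bad admissible sheet meets their union; and*

*(b) the hull of each of them contains a bad solid subset of $R$.*

*Proof.* We use stages $k=0,1,3,7,\dots$, ending with the first $k\ge N$. Let $Y$ be the union of the sets found in earlier stages. We maintain the following invariant:

> At the start of stage $k$, no bad tree with at most $\min\{k,N\}$ cells avoids $Y$.

In stage $k$, handle all segments $\sigma$ in parallel. Search for a bad admissible sheet $D$ that avoids $Y$, has a copy of $\sigma$ as its root, and falls into trees with at most $k$ cells when the root is deleted. If there is one, find a bad admissible sheet $H$ over $D$ with the fewest cells. It exists because $D$ is a candidate. Choose $\varepsilon$ with $F^\varepsilon(H)<0$, and record the image of $H$ with label $\varepsilon$. By Lemma 4, the stage takes $O(\log N)$ rounds.

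*The label is correct.* By Lemma 1(b,c) and minimality, every bad subset of $H$ has hull $H$. Let $Z$ be as in Lemma 3, and suppose $Z\ne H$. Then $F^\varepsilon(Z)<F^\varepsilon(H)<0$, so $\overline Z=H$. Lemma 1(a) now shows that $H\setminus Z$ is bad and has a strictly smaller hull. This is a contradiction.

*The image meets $\sigma$.* Otherwise $H$ lies over one component of $D$ without its root. By Lemma 2, this component has a bad subset. By Lemma 1(b,c), it contains a bad tree. That tree has at most $\min\{k,N\}$ cells and avoids $Y$, contrary to the invariant.

*The invariant is preserved.* Consider a bad tree with at most $\min\{2k+1,N\}$ cells that avoids $Y$. It has a centroid bar, whose deletion leaves components with at most $k$ cells. The search for this bar's segment succeeds. The recorded set meets that segment, and hence meets the image of the tree.

In the last stage, the same argument applies to a bad admissible sheet of rank one, with any bar on its cycle as the root. This proves (a). For (b), each recorded image has a bad subset by Lemma 2, and Lemma 1(b) applies in $R$. □

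### 3.3 Growing the clusters

Freeze the sets of Lemma 6, and choose one *seed* pixel in each cluster. By Lemmas 5(b) and 6(a), every bad admissible sheet now covers a seed. In this subsection, $F^\pm$ refers to this frozen instance.

**Lemma 7.** *Let $H$ be a sheet of rank zero with at most $N$ cells, of which at most one lies over a seed. Then no subset of $H$ that avoids the seeds is bad.*

*Proof.* Delete the seed cell, if there is one. Its bar splits into at most two parts. The only cycle that can arise consists of these parts and the two bars above and below the deleted cell. The remaining sheet therefore has rank at most one. If it had a bad subset, Lemma 1(b,c) would give a bad admissible sheet that avoids the seeds. □

For all seeds $z$ in parallel, minimize $F^\varepsilon(H)$ over both signs and all admissible trees that cover $z$ exactly once and avoid the other seeds. If the minimum is negative, record the image $I_z$ of the minimizer with label $\varepsilon$. This takes $O(\log N)$ rounds.

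**Lemma 8.** *The recorded sets $I_z$ are certified. After they are frozen, every bad solid subset of $R$ contains at least two seeds.*

*Proof.* Let $H$ and $\varepsilon$ attain a negative minimum for $z$, and let $Z$ be as in Lemma 3. Suppose $Z\ne H$. Then $F^\varepsilon(Z)<F^\varepsilon(H)<0$, so $Z$ contains the seed cell by Lemma 7. Let $Z_0$ be the component of $Z$ that contains it. The hull $\overline{Z_0}$ in $H$ is a tree by Lemma 1(c), and is a candidate in the minimization. Lemmas 1(a) and 7 give

$$F^\varepsilon(Z)=F^\varepsilon(\overline{Z_0})+F^{-\varepsilon}(\overline{Z_0}\setminus Z_0)+F^\varepsilon(Z\setminus Z_0)\;\ge\;F^\varepsilon(H).$$

This contradiction proves the first claim.

Now let $X\subseteq R$ be solid and bad after freezing the sets $I_z$, and suppose it contains at most one seed. It has rank zero by Lemma 1(c), so Lemma 7 applies to it.

First suppose that $X$ avoids the new clusters. Then it was bad before they were frozen. By Lemma 7, it has a bad component that contains a seed $z$. So $I_z$ was recorded, and $z$ lies in a new cluster, a contradiction.

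Hence $X$ contains a new cluster $C$, by Lemma 5(b). Each recorded set contains its own seed. Therefore $X$ meets no other new cluster, and $C=\overline{I_z}$ for a single seed $z$. Let $H$ and $\varepsilon$ be the minimizer for $z$. Then

$$F^\varepsilon(X)\;\ge\;F^\varepsilon(H)\;\ge\;F^\varepsilon(I_z)\;\ge\;F^\varepsilon(C). \tag{3}$$

Each inequality uses Lemma 7 in $X$. For the first, the component of $X$ that contains $z$ is a candidate, and the other components avoid $z$. The second follows from Lemma 2, since the pixels covered more than once avoid $z$. The third follows from Lemma 1(a), since $C\setminus I_z$ avoids $z$.

Write $\hat F^\pm$ for the values after steps 1 and 2 of freezing. From $\hat b(C)=\varepsilon w(\partial C)$, we obtain

$$\hat F^\varepsilon(X)=F^\varepsilon(X)-F^\varepsilon(C)\ge0$$

by (3), and

$$\hat F^{-\varepsilon}(X)=w(\partial X)+w(\partial C)+\varepsilon b(X\setminus C)\ge F^{-\varepsilon}(X\setminus C)\ge0$$

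by Lemma 7. Breaking ties does not decrease these values, so $X$ is not bad. □

*Proof of Proposition 1.* A phase applies Lemma 6, freezes the resulting sets, chooses new seeds, and then computes and freezes the sets $I_z$. It takes $O(\log^2N)$ rounds.

We stop as soon as the given border pixel belongs to a cluster $C$. It has a side in $\partial C$, so its optimal label just before this freezing is $\varepsilon_C$. We also stop if Lemma 6 returns no set. Then $R$ has no bad subset, by Lemma 1(b,c), and all optimal labels are $-$. In both cases, Lemma 5(a) shows that the answer is correct for the original instance.

In every phase after the first, each cluster obtained from Lemma 6 contains a bad solid set. By Lemma 8, it contains two seeds of the preceding phase. Clusters are disjoint, so the number of seeds at least halves. There are therefore $O(\log N)$ phases. □

### 3.4 Proof of Theorem 2

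Choose one parameter point for each distinct largest minimizer, and let $\Lambda$ be this finite set. Add a small positive constant to all fields, so that the largest minimizer becomes the unique one at each point.

We may assume that $G$ is 2-connected. To achieve this, first connect its components. Then put a new node in each face and join it to the nodes of that face. The new edges get weight zero, and the new nodes get a positive field. The graph still has $O(n)$ nodes.

We use *visibility representations* [14, 15]. For every node $v$, a 2-connected planar graph can be drawn on an $O(n)\times O(n)$ integer grid as follows. Nodes are disjoint horizontal segments, and the segment of $v$ is lowest. Each edge is a vertical segment that joins the segments of its ends, and whose interior meets nothing else.

Regard the lattice points of the bounding rectangle as pixels. Put each node's field on one pixel of its segment. Put each edge's weight on one step of its vertical segment. Give all remaining steps along segments a constant weight that exceeds the total absolute field on $\Lambda$. All other weights and fields are zero.

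No minimizer on this grid cuts a heavy step. Every minimizer therefore induces the minimizer on $G$. The segment of $v$ lies on the border. After breaking ties, Proposition 1 determines the label of $v$ in $O(\log^3n)$ rounds.

Run these procedures for all nodes $v$ at once. Each round still uses $n^{O(1)}$ affine functions, so there are at most $n^{O(\ell\log^3n)}$ final batches. All points of a final batch have the same minimizer. By the choice of $\Lambda$, each such batch is a single point. □

## 4 Optimization Algorithm

Sheets are needed only for the analysis. The algorithm is a standard parametric enumeration, in the manner of Eisner and Severance [16].

Write $a(X)=(a_0(X),\dots,a_\ell(X))$, and let $\Delta$ be the simplex of nonnegative vectors in $\mathbb R^{\ell+1}$ whose coordinates sum to one. For $\lambda\in\Delta$, the value $p(\lambda)=\min_X\lambda\cdot a(X)$ is a standard minimum cut. A list $\mathcal L$ of segmentations gives an upper bound on $p$ and a polyhedron below it:

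$$h_{\mathcal L}(\lambda)=\min_{X\in\mathcal L}\lambda\cdot a(X),\qquad P_{\mathcal L}=\{(\lambda,y):\lambda\in\Delta,\ y\le h_{\mathcal L}(\lambda)\}.$$

**Algorithm 1: Exact cooperative segmentation**

**Input:** a planar pixel graph with terminal edges, weights and classes; a cost $\Phi$.

1. Let $\mathcal L$ contain the largest minimizer of $a_0$.
2. For every vertex $(\lambda,y)$ of $P_{\mathcal L}$, compute the largest minimizer $X$ of $\lambda\cdot a(X)$.
3. If one of these satisfies $\lambda\cdot a(X)<y$, add it to $\mathcal L$ and return to step 2.
4. Return $\mathcal L$ and a member that minimizes $\Phi(a(X))$.

*Proof of Theorem 1.* Up to constants, the functions $\lambda\cdot a(X)$ are pairwise energies that depend affinely on $\ell$ parameters. Every added set is a new largest minimizer. By Theorem 2, the list never has more than $K=n^{O(\ell\log^3n)}$ members.

The vertices of $P_{\mathcal L}$ can be found by solving at most $(K+\ell+1)^{\ell+1}$ linear systems and checking feasibility. Their coordinates have polynomial length. This gives the running time for computing the list.

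At termination, $p(\lambda)\ge y$ at every vertex. Since $p$ is concave, this holds throughout $P_{\mathcal L}$, and so $p=h_{\mathcal L}$ on $\Delta$. Consequently, every $a(X)$ dominates a convex combination $\sum_j\alpha_ja(X_j)$ with $X_j\in\mathcal L$. Otherwise, a separating hyperplane would give $\lambda\in\Delta$ with $\lambda\cdot a(X)<h_{\mathcal L}(\lambda)$. Monotonicity and concavity now yield

$$\Phi(a(X))\;\ge\;\Phi\Big(\sum_j\alpha_ja(X_j)\Big)\;\ge\;\min_j\Phi(a(X_j)).\qquad\square$$

## 5 Discussion

### 5.1 Parallel segmentation

Maximum flow with capacities in binary is P-complete [17]. For planar graphs with many sources and sinks, Miller and Naor [18] give NC algorithms when the demands are prescribed or the terminals lie on a bounded number of faces. Sankowski [19] allows arbitrary terminals with polynomially bounded capacities. For the cut problem, our proof needs none of these restrictions.

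**Corollary 1.** *A minimizer of (2) on a planar graph, with integer weights and fields given in binary, can be computed in NC.*

*Proof.* Run the procedure of Section 3.4 on the single given instance. Planar embeddings, the required $st$-numberings, and visibility representations can be computed in NC [20, 21, 22]. Each round consists of polynomially many independent additions and comparisons. The remaining operations assemble derivations, or find components and hulls in graphs of polynomial size, and are also in NC.

For integer data, $1/(n+1)$ suffices for the first perturbation, and $\eta=1/(20N^2)$ suffices to break ties. Rescale to integers after each perturbation. A freezing then increases the largest number by a factor $N^{O(1)}$, so the bit length grows by $O(\log^2N)$ in total. □

### 5.2 Limits of the result

The bound in Theorem 2 cannot be polynomial: planar cuts with one parameter can have $n^{\Omega(\log n)}$ breakpoints [12]. We do not determine the best exponent between $\log n$ and $\log^3n$.

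Theorem 2 fails for 8-neighbor grids. Their diagonals cross, so every graph is a minor of such a grid of polynomial size. With heavy weights as in Section 3.4, the exponential examples of [9, 10] carry over. Our results also concern two labels only, and we make no claim about practical running times.

### 5.3 Related ideas

Mulmuley [10] used large parametric complexity to rule out fast parallel algorithms in a restricted model. We use this connection in the opposite direction. Fixing labels by solving a subproblem under unfavorable boundary conditions is familiar from partial optimality [23], and sheets resemble the unwrapped graphs used to analyze message passing [24]. The halving of clusters follows Borůvka's spanning tree method. The growing size threshold in Lemma 6 is similar to the growing girth in parallel algorithms for matroid bases [25]. What we add is the use of sheets to certify labels and to meet all bad regions in few rounds.

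## 6 Conclusion

On planar pixel graphs, cooperative segmentation with polylogarithmically many concave class costs can be solved exactly in quasi-polynomial time, whatever the unary potentials are. The reason is that a planar graph cut can be determined in polylogarithmically many rounds of comparisons, which limits how often it can change with its parameters. This bound applies to any affine family of attractive planar energies, including families in which the parameters control the data term.

## References

[1] D. M. Greig, B. T. Porteous, and A. H. Seheult. Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society B*, 51(2), 1989.

[2] Y. Boykov and M.-P. Jolly. Interactive graph cuts for optimal boundary and region segmentation of objects in N-D images. In *ICCV*, 2001.

[3] S. Jegelka and J. Bilmes. Cooperative cuts for image segmentation. Technical Report UWEETR-2010-0003, University of Washington, 2010.

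[4] S. Jegelka and J. Bilmes. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

[5] P. Kohli, A. Osokin, and S. Jegelka. A principled deep random field model for image segmentation. In *CVPR*, 2013.

[6] V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters*, 41(2), 2013.

[7] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.

[8] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *FOCS*, 2007.

[9] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

[10] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28(4), 1999.

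[11] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[12] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

[13] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4), 1983.

[14] P. Rosenstiehl and R. E. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete & Computational Geometry*, 1, 1986.

[15] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1, 1986.

[16] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4), 1976.

[17] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

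[18] G. L. Miller and J. Naor. Flow in planar graphs with multiple sources and sinks. *SIAM Journal on Computing*, 24(5), 1995.

[19] P. Sankowski. NC algorithms for weighted planar perfect matching and related problems. In *ICALP*, 2018.

[20] V. Ramachandran and J. Reif. Planarity testing in parallel. *Journal of Computer and System Sciences*, 49(3), 1994.

[21] Y. Maon, B. Schieber, and U. Vishkin. Parallel ear decomposition search (EDS) and st-numbering in graphs. *Theoretical Computer Science*, 47, 1986.

[22] R. Tamassia and J. S. Vitter. Parallel transitive closure and point location in planar structures. *SIAM Journal on Computing*, 20(4), 1991.

[23] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In *DAGM*, 2003.

[24] Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Transactions on Information Theory*, 47(2), 2001.

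[25] S. Khanna, A. Putterman, and J. Song. Optimal parallel basis finding in graphic and related matroids. Preprint, 2025.
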